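# How Much qLRU-Δ Can Lose Without the Exponentialization Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The policy qLRU-Δ coordinates the caches of $B$ base stations with overlapping cells. Neglia, Leonardi, Ricardo and Spyropoulos proved that, with tuned insertion probabilities $q^{\gamma_b}$, it becomes globally optimal as $q\to0$. Their proof uses the characteristic time approximation (CTA) and an exponentialization approximation. We show that the second cannot be removed. Under CTA alone, the worst-case limiting ratio of the tuned policy's hit rate to the optimum is $\Theta(1/B)$, over arbitrary coverage sets and user-dependent Poisson request rates. The $O(1/B)$ example also holds for real LRU lists when the cache size grows before $q$ vanishes. We also consider non-submodular gains, under CTA and with state-independent insertion probabilities. There the ratio can be arbitrarily small with three base stations and, on larger networks, for every choice of the exponents $\gamma_b$.

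## I. Introduction

In a dense cellular network a user often reaches several base stations (BSs), so the value of a cached copy depends on what the neighbouring caches store. The policy qLRU-Δ [1] accounts for this with a local rule. A copy is moved to the front of its cache according to its marginal gain, and new copies are admitted with a small probability. The main result of [1] is that this rule, suitably tuned, reaches a globally optimal allocation in the limit.

That result rests on two approximations. The characteristic time approximation (CTA) replaces each LRU list by deterministic timers. The exponentialization approximation (EA) then replaces the timers by memoryless clocks. The natural way to strengthen the result would be to remove EA, perhaps at the price of a constant factor. We show that for the hit rate the price is a factor of order $B$. In the worst case, the tuned policy guarantees no more, up to a constant, than optimizing one cache and leaving the others empty.

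### A. Related work

Shanmugam et al. [3] proved that maximizing the hit rate of overlapping caches is NP-hard, and that greedy placement obtains half of the optimum. Leonardi and Neglia [2] introduced EA and the policy qLRU-Lazy, which they proved locally optimal in the limit under CTA and EA. They showed that EA is exact for isolated caches, for RANDOM, and for FIFO under a reversibility condition. It was also very accurate in their simulations. Reference [1] extends the policy to general gains and proves global optimality, and [4] develops it for delay minimization.

CTA is due to Fagin [5] and Che et al. [6]. It is asymptotically exact for a single large LRU cache under broad conditions [7]. We know of no earlier worst-case bound for qLRU-Δ without EA.

Under EA the policy resembles logit dynamics in a potential game [8]. Alós-Ferrer and Netzer [9] showed that such dynamics need not select potential maximizers when players move simultaneously, and Marden and Shamma [10] gave conditions under which they still do. Penna [11] showed that, with simultaneous moves, the worst stochastically stable state of load balancing on $m$ machines can be a factor $m$ from optimal. We owe to this literature the idea that simultaneous moves defeat a potential argument. We show that LRU timers produce such moves by themselves, and we determine their worst-case cost.

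### B. Paper contribution

Sects. II and III describe the network and the policy. Sect. IV constructs a hit-rate instance, with the tuning prescribed in [1], on which the policy is asymptotically optimal under CTA and EA. Under CTA alone, and with large real LRU lists, it earns only a fraction $O(1/B)$ of the optimum.

Sect. V proves a matching guarantee of $1/(9B)$ under CTA, when the characteristic times grow logarithmically as in [1]. Sect. VI treats non-submodular gains under CTA, for the state-independent insertion rule that [1] also allows.

## II. Network model

We use the finite-user model of [1]. There are $B$ BSs, each with a cache for $C$ contents, and a finite catalogue. User $u$ reaches an arbitrary nonempty set $I_u$ of BSs, and we call $u$ a user of each $b\in I_u$. A user is *private* if it reaches only one BS. Requests of $u$ for content $f$ form independent Poisson processes with rates $\lambda_{f,u}$.

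The configuration $\mathbf x\in\{0,1\}^B$ of a content $f$ lists the BSs that hold it. Its gain is
$$G_f(\mathbf x)=\sum_u\lambda_{f,u}\,g_f(\mathbf x,u).$$
The *marginal gain* of a copy is the decrease in $G_f$ when that copy is removed. OPT is the largest total gain of an allocation with at most $C$ copies per BS.

Until Sect. VI the gain is the hit rate: $g_f(\mathbf x,u)$ is 1 if some BS in $I_u$ holds $f$, and 0 otherwise. The marginal gain of a copy is then the total rate of the users who can find $f$ only there.

## III. qLRU-Δ and its three models

Fix exponents $\gamma_b>0$ and $q\in(0,1)$, and put $L=\ln(1/q)$. Each request of $u$ is *marked* for each $b\in I_u$ independently with probability $q^{\gamma_b}$. For the hit rate the policy is as follows [1, Sect. V-A].

- If no BS in $I_u$ holds the content, every BS for which the request is marked inserts it.
- If exactly one BS in $I_u$ holds it, that copy is *refreshed*.
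- Otherwise nothing changes.

The *age* of a copy is the time since its insertion or last refresh. We compare three eviction rules.

1. **List model (no approximation).** Caches are full, and each insertion evicts the oldest copy in that cache.
2. **Timer model (CTA).** A copy at $b$ is evicted when its age reaches $T_b$.
3. **Exponential model (CTA and EA).** A copy at $b$ with current marginal gain $\Delta$ is evicted at rate $\Delta/(e^{\Delta T_b}-1)$, read as $1/T_b$ when $\Delta=0$.

All processes are stationary, and $\bar G$ is the expected total gain. In the last two models the characteristic times solve
$$\sum_f \Pr(b\text{ holds }f)=C\qquad\text{for every }b. \tag{1}$$
Results about our examples hold for every solution of (1), and for every stationary regime of the list model.

Suppose a content is requested only by a private user of $b$, at rate $\lambda$. In both approximate models its absences have mean $1/(\lambda q^{\gamma_b})$ and its sojourns have mean $(e^{\lambda T_b}-1)/\lambda$. The odds that it is cached are therefore
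$$q^{\gamma_b}\,(e^{\lambda T_b}-1). \tag{2}$$
In our examples every BS has at least $2C$ such contents. The left side of (1) is then below $C$ for small $T_b$ and above $C$ for large $T_b$, whatever the other timers are. It is continuous in the timers, so (1) has a solution by the Poincaré–Miranda theorem.

We call the exponents **balanced** in a model if $T_b/L\to1$ for every $b$ as $q\to0$. This is the tuning of [1, Sect. IV-C]. Proposition IV.1 of [1] states that, in the exponential model with this tuning, the stationary probabilities converge to an optimal solution of the linear relaxation of the allocation problem. Its proof shows that each content concentrates on the maximizers of
$$\phi_f(\mathbf x)=G_f(\mathbf x)-\sum_b\gamma_bx_b .$$

## IV. Suboptimality of qLRU-Δ

**Proposition IV.1 [loose statement].** *There are networks with balanced exponents on which, as $q\to0$, qLRU-Δ is optimal in the exponential model, but earns only a fraction $O(1/B)$ of the optimal hit rate in the timer model and in the large-cache limit of the list model.*

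We first explain the mechanism. Two copies that serve the same users are not refreshed by those users. If the copies have nearly equal ages and their private users fall silent, they expire almost together. The shared users must be silent only for the short time between the two expiries. Under EA the second eviction is much less likely, because it is charged for a silence of the shared users over a whole characteristic time.

Our network amplifies this difference. A double expiry of two *keepers* frees users, whose requests bring in several *helpers*. The helpers make a more valuable copy redundant, and that copy expires in turn. This keeps $k$ shared *relays* almost free of valuable contents. When a *target* holds a content, it shields the relays from their helpers. The relays can then gather copies and take over most of the target's users. One more double expiry removes the target's copy. That copy is worth more than $k$, but the exponent of its eviction rate does not grow with $k$.

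### A. The network

Let $B\ge40$, $k=\lfloor(B-24)/16\rfloor$ and $\eta=1/(4k)$. Let $C$ be even. There are $k$ classes of *special* contents, each with $N=C/2$ contents.

Each class has its own target $S$, with exponent 18, and its own two keepers $K_1,K_2$, with exponent 1. All classes share:

- relays $M_1,\dots,M_k$, with exponent 10;
- helpers $H_{i,j}$ for $1\le i\le k$ and $1\le j\le12$, with exponent 1;
- helpers $H_{0,j}$ for $1\le j\le 24$, with exponent 1.

This makes $16k+24$ BSs. The remaining ones, at most 15, are isolated and have exponent 1.

Each class has its own copy of the following users. They request every content of that class at the rate shown. Here $1\le i\le k$.

| User | Rate | BSs reached |
|---|---|---|
| $P_1$ | $2$ | $K_1$ |
| $P_2$ | $2$ | $K_2$ |
| $P_S$ | $1$ | $S$ |
| $Q_i$ | $1-\eta$ | $M_i$ |
| $Z_i$ | $1$ | $M_i,\ S$ |
| $V_{i,j}$, $j\le12$ | $3/4$ | $M_i,\ H_{i,j}$ |
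| $V_{0,j}$, $j\le24$ | $3/4$ | $S,\ H_{0,j}$ |
| $R_j$, $j\le12$ | $2$ | $K_1,\ K_2,\ S,\ H_{0,1},\ H_{1,j},\dots,H_{k,j}$ |
| $R'_j$, $j\le24$ | $2$ | $K_1,\ K_2,\ H_{0,j}$ |

Finally, every BS $b$ has $DC$ *filler* contents, where $D\ge2$ is an integer. Each is requested only by a private user of $b$, at rate $\gamma_b$.

**Lemma IV.2.** *In the exponential model the exponents are balanced and $\bar G/\mathrm{OPT}\to1$. In the limit, each special content is held exactly by its target and its keepers.*

The proof is in Appendix A.

### B. Eviction ages and request patterns

From now on we treat the timer and list models together. A nonnegative quantity $X$ is *negligible*

- in the timer model, if $X\to0$ as $q\to0$ for each fixed $D\geq 2$;
- in the list model, if $\lim_{D\to\infty}\limsup_{q\to0}\limsup_{C\to\infty}X=0$.

Fix $\theta>0$, sufficiently small in terms of $k$, and let
$$T^-=\lfloor(1-\theta)L\rfloor,\qquad T^+=\lceil(1+\theta)L\rceil .$$
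A BS is *late* at time $t$ if it then holds a copy of age at least $T^+$. It is *safe* on an interval if it evicts no copy of age less than $T^-$ in that interval.

**Lemma IV.3.**

1. *The probability that a BS is late at a given time is negligible.*
2. *Let $w>0$. Suppose that $b$ is a keeper or a target, or that $w<\gamma_b$ and the expected number of special copies at $b$, divided by $C$, is negligible. Then $b$ is safe on any given interval of length $O(q^{-w})$, except with negligible probability.*

*In the timer model these conclusions hold in the stronger forms $T_b<T^+$ and $T_b\ge T^-$, respectively, for small $q$.*

The next lemma says that a state is rare if it leads to evictions more often than insertions can compensate.

**Lemma IV.4.** *Fix a class, a BS $b$, and a length $W=O(q^{-w})$ independent of $C$. For each content $f$ of the class, let $\Sigma_f$ be an event determined by the history up to time 0. Let $\Pi_f$ be a pattern, the same for all $f$, of requests for $f$ and their marks in $(0,W]$, with probability at least $q^{r+o(1)}$. Suppose each realization of the pattern designates a bounded number of integer check times in $[0,W]$.*

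*Let $\mathcal S$ be an intersection of boundedly many safety events given by Lemma IV.3. Assume that $b$ evicts $f$ in $(0,W]$ whenever $\Sigma_f$, $\Pi_f$ and $\mathcal S$ occur and no BS is late at a check time. If $r+w<\gamma_b$, then the class average of $\Pr(\Sigma_f)$ is negligible.*

Both proofs are in Appendix B.

We need two simple observations about a special content $f$. Call a copy *young* if its age is at most $\theta L$. A copy at a keeper or target can fail to be young only if its private user has been silent for time $\theta L$. This has probability $o(1)$.

Call a set of users *active* on an interval if every subinterval of length $(1-3\theta)L$ contains an unmarked request for $f$ from the set. A young copy at a safe BS survives as long as an active set refreshes it. A gap starts at a request or at the beginning of the interval. So, by a union bound, a set of total rate $\rho$ is active on an interval of length $O(q^{-w})$ with probability $1-o(1)$, provided that
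$$w<(1-3\theta)\rho. \tag{3}$$

### C. The double expiry

Fix a special content $f$, an index $i\in\{0,\dots,k\}$ and an integer time $s$. Write $U_j=R_j$ if $i\ge1$, and $U_j=R'_j$ if $i=0$. Put
$$s_1=s+1+T^+,\qquad s_2=s_1+\lceil q^{-(1-\theta)}\rceil,\qquad s_3=s_2+T^+ .$$
The pattern $\mathcal R_i(s)$ consists of four conditions on the requests for $f$.

- **(a)** Each of $P_1,P_2$ makes one marked request in $(s,s+1]$ and no request in $(s+1,s_1]$.
- **(b)** All users $R_j$ and $R'_j$ are silent in $(s+T^-,s_1]$.
- **(c)** Each $U_j$ makes one request in $(s_1,s_2]$ that is marked for $H_{i,j}$ only, and $U_j$ is active on $[s_1,s_3]$.
- **(d)** There is no other marked request in $(s,s_3]$.

**Lemma IV.5.** *The pattern $\mathcal R_i(s)$ has probability $q^{6+O(\theta)}$. Suppose that it occurs, that keepers and helpers are safe on $[s,s_3]$, and that no BS is late at $s_1$. If $i\ge1$, suppose also that neither $S$ nor any helper holds $f$ at time $s$. Then, for every $j$, the helper $H_{i,j}$ holds $f$ throughout $[s_2,s_3]$.*

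*Proof.* Split each user's requests according to their sets of marks. The resulting Poisson streams are independent, as are their restrictions to disjoint intervals. The marked requests in (a) contribute a factor $\Theta(q^2)$, and the silences in (a) contribute $e^{-4T^+}$. Conditions (b) and (c) contribute $q^{O(\theta)}$, using (3). Marked requests arrive at rate $O(q)$ and $s_3-s=o(1/q)$, so (d) contributes $1-o(1)$.

By (a), each keeper inserts or refreshes $f$ in $(s,s+1]$. Both therefore hold it on $[s+1,s+T^-]$. In that interval the users $R_j$ and $R'_j$ see two copies and refresh neither. With (a) and (b), this shows that neither keeper is refreshed in $(s+1,s_1]$. As they are not late at $s_1$, both copies are gone by then. By (d) they do not return before $s_3$.

On $[s_1,s_3]$, no BS reached by $U_j$ other than $H_{i,j}$ can hold $f$. The marked request in (c) thus inserts or refreshes $f$ at $H_{i,j}$, and all later requests of $U_j$ refresh it. Since $U_j$ is active, the copy survives until $s_3$. ∎

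### D. Only the keepers retain special contents

**Lemma IV.6.** *In the timer and list models, the class average of the probability that a helper, a relay or the target holds a special content is negligible.*

*Proof.* We apply Lemma IV.4 four times.

**Step 1: helpers.** Let $\Sigma_f$ say that $H_{i,j}$ holds $f$ and $K_1$ holds a young copy. The pattern is that $V_{i,j}$ is silent and $P_1$ is active on $(0,T^+]$. The check time is $T^+$.

If $K_1$ is safe, it keeps $f$. Every user of $H_{i,j}$ that requests $f$, other than $V_{i,j}$, also reaches $K_1$. So the helper's copy is not refreshed, and it is evicted. Here $r=\frac34(1+\theta)$ and we may take $w=\theta$, so $r+w<1$.

It remains to check that $K_1$ holds a young copy at time 0, except with negligible probability. With probability $1-o(1)$, user $P_1$ makes a marked request in $[-q^{-3/2},0]$ and is active on that interval. The claim follows from Lemma IV.3 and the observation on young copies.

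Helpers thus hold special contents with negligible probability, and Lemma IV.3(2) now applies to them.

**Step 2: a relay together with the target.** Let $\Sigma_f$ say that $M_i$ holds $f$ and $S$ holds a young copy. The pattern is that $Q_i,V_{i,1},\dots,V_{i,12}$ are silent and $P_S$ is active on $(0,T^+]$. The check time is $T^+$.

If $S$ is safe, it keeps $f$, so $Z_i$ does not refresh the relay either. The relay's copy is evicted. Here $r=(10-\eta)(1+\theta)$ and $w=\theta$, so $r+w<10$ for small $\theta$.

**Step 3: a relay without the target.** Let $\Sigma_f$ say that $M_i$ holds $f$, while $S$ and the helpers do not. The pattern is $\mathcal R_i(0)$ together with silence of $Q_i$ and $Z_i$ on $(s_2,s_3]$. The check times are $s_1$ and $s_3$. Keepers and helpers are required to be safe on $[0,s_3]$.

By Lemma IV.5, every $V_{i,j}$ finds $f$ at its helper during $(s_2,s_3]$. The relay is not refreshed in that interval, so it has evicted $f$ by time $s_3$. Here $r\le8+O(\theta)$ and $w=1$, so $r+w<10$.

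By Steps 1–3, relays hold special contents with negligible probability. Lemma IV.3(2) now applies to them too.

**Step 4: the target.** Let $\Sigma_f$ say that $S$ holds $f$. Put $W_0=\lceil q^{-(10-2\eta)}\rceil$ and $s=W_0+T^+$. The pattern has four parts.

- **(e)** Each $Q_i$ makes a marked request in $(0,W_0]$. Let $t_i$ be the time of the first, and let $t'_i=\lceil t_i\rceil+T^+$.
- **(f)** Each $Q_i$ makes an unmarked request in every subinterval of $[t_i,t'_i]$ of length $\theta L$.
- **(g)** Each set $\{Q_i,V_{i,1},\dots,V_{i,12}\}$ is active on $[0,s_3]$.
- **(h)** $\mathcal R_0(s)$ occurs, and $P_S$ is silent on $(s_2,s_3]$.

The check times are $t'_1,\dots,t'_k,s_1,s_3$. Relays are required to be safe on $[0,s_3]$, and keepers and helpers on $[s,s_3]$. Lemma IV.3 allows both lengths.

Condition (e) has probability $\Theta(q^{2k\eta})=\Theta(q^{1/2})$. Condition (h) is independent of it and has probability $q^{7+O(\theta)}$. Conditions (f) and (g) concern streams that (e) and (h) leave free, and they have conditional probability $1-o(1)$. For (g) this is (3), since $10-2\eta<(1-3\theta)(10-\eta)$. Hence
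$$r+w\le 7.5+O(\theta)+10<18 .$$

Suppose that the pattern and the safety events occur, that no BS is late at a check time, and that $S$ nevertheless holds $f$ throughout $[0,s_3]$.

At time $t_i$ the relay $M_i$ inserts or refreshes $f$. By (f), its copy stays young until $t'_i$. While both $S$ and $M_i$ hold $f$, the users $R_j$ and $V_{i,j}$ find it at those BSs, so $H_{i,j}$ neither inserts nor refreshes it. Thus none of the helpers $H_{i,1},\dots,H_{i,12}$ holds $f$ at $t'_i$, and none can acquire it before $M_i$ loses it.

From $t'_i$ on, every request of the set in (g) therefore refreshes $M_i$. So every relay keeps $f$ until $s_3$. By Lemma IV.5, every $H_{0,j}$ holds $f$ on $[s_2,s_3]$.

Now consider the users of $S$ during $(s_2,s_3]$. User $P_S$ is silent. Each $Z_i$ finds $f$ at $M_i$, each $V_{0,j}$ finds it at $H_{0,j}$, and each $R_j$ finds it at $H_{0,1}$. The target's copy is not refreshed, so $S$ is late at $s_3$. This contradiction shows that $S$ evicts $f$, and Lemma IV.4 applies. ∎

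### E. Proof of the bound

**Proposition IV.1.** *For every $B\ge40$ there is a $D$ such that the hit-rate network of Sect. IV-A has the following properties.*

1. *In the exponential model the exponents are balanced, and $\bar G/\mathrm{OPT}\to1$ as $q\to0$.*
2. *In the timer model the exponents are balanced, and $\limsup_{q\to0}\bar G/\mathrm{OPT}\le 2560/B$.*
3. *In the list model, $\limsup_{q\to0}\limsup_{C\to\infty}\bar G/\mathrm{OPT}\le2560/B$.*

*Proof.* Part 1 is Lemma IV.2. In the timer model, Lemmas IV.3 and IV.6 give $T^-\le T_b<T^+$ for all $b$ and small $q$. Since $\theta$ can be arbitrarily small, the exponents are balanced.

A special content held only by keepers gains at most $2(2+12+24)=76$. By Lemma IV.6, special contents contribute at most $38k$ plus a negligible term to $\bar G/C$. Fillers contribute at most $\sum_b\gamma_b\le42k+39$. For large enough $D$, the upper limit of $\bar G/C$ is thus at most $80k+40$ in both models.

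Storing every special content at its target and its keepers is feasible, and gains $k+95$ per content. Hence $\mathrm{OPT}\ge k(k+95)C/2$. Since $B<16(k+3)$, the limiting ratio is at most
$$\frac{160k+80}{k(k+95)}\le\frac{160}{k+3}\le\frac{2560}{B}.\qquad∎$$

Already for $k=1$, the limit in the timer model is not locally optimal. Replacing one filler at a target by a special content of its class increases the hit rate by $(k+19)-18=k+1$.

## V. A matching guarantee

**Proposition V.1.** *Consider the timer model for any hit-rate instance and any exponents $\gamma_b>0$. If $T_b/L\to\tau_b\in(0,\infty)$ for every $b$, then*
$$\liminf_{q\to0}\bar G\ge\frac{\mathrm{OPT}}{9B}.$$

Take a sequence $q\to0$ that attains the lower limit and along which all configuration probabilities converge. Let $h_f$ be the limiting hit rate of content $f$, and let $h=\sum_fh_f$. Put $\mu_b=\gamma_b/\tau_b$ and $\mu=\sum_b\mu_b$. Appendix C proves two lemmas.

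**Lemma V.2.** $h\ge C\mu$.

**Lemma V.3.** *For every content $f$, $\ \sum_u\lambda_{f,u}\le\mu+8Bh_f$.*

An allocation stores at most $BC$ distinct contents. The lemmas therefore give
$$\mathrm{OPT}\le BC\mu+8Bh\le9Bh,$$
which proves the proposition.

**Corollary 1.** *In the timer model with balanced exponents, the worst-case limiting hit-rate ratio of qLRU-Δ on $B$ BSs is $\Theta(1/B)$.*

## VI. Case study: joint transmission

We now consider gains that require several BSs to cooperate. Given a partition of the BSs into groups, the *group gain* of a request is 1 if every group holds a copy, and 0 otherwise. For example, the partition $\{1\},\{2,3\}$ gives gain 1 exactly when $2x_1+x_2+x_3\ge3$. This describes a joint transmission with SNRs $2,1,1$ and decoding threshold 3.

Under the update rule of [1] with $\beta=1$, a request refreshes a copy exactly when the gain is 1 and the copy is alone in its group. A first copy has no marginal gain, so we use the state-independent insertion rule of [1, Sect. III]. A BS without a copy inserts one on every request marked for it.

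One user reaches all BSs and requests $C/2$ special contents, each at rate $\Lambda$ and each with a group gain. Every BS also has $2C$ fillers, requested by a private user at rate 1, with gain 1 per hit. Special contents occupy at most half of any cache, so (1) and (2) force $T_b/L\to\gamma_b$ in both approximate models. The exponents $\gamma_b=1$ are therefore balanced, and [1] predicts optimality for them. Also, $\mathrm{OPT}\ge\Lambda C/2$, and fillers gain at most $BC$.

**Lemma VI.1.** *Consider the timer model. Suppose that the partition of a special content has a group $\{i,j\}$ with*
$$\max(\gamma_i,\gamma_j)+\Lambda|\gamma_i-\gamma_j|<\sigma,\qquad\text{where }\ \sigma=\sum_{\text{groups }A}\ \min_{b\in A}\gamma_b .$$
*Then the expected gain of that content tends to 0 as $q\to0$.*

The proof is in Appendix D.

**Proposition VI.2.** *Consider the timer model with group gains and state-independent insertion, and let $\varepsilon>0$.*

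1. *There is an instance with three BSs and balanced exponents on which $\limsup_{q\to0}\bar G/\mathrm{OPT}\le\varepsilon$.*
2. *There is an instance on which the same bound holds for every vector of positive exponents.*

*Proof.* For part 1, use the partition $\{1\},\{2,3\}$ and $\gamma_b=1$. The condition of the lemma reads $1<2$. The limiting ratio is at most $6/\Lambda$, and $\Lambda$ is arbitrary.

For part 2, take an integer $m\ge2$, and let $B=4m^3$ and $\Lambda=mB/8$. Choose $C$ so that the special contents can be divided equally among all partitions of the BSs into pairs.

Given the exponents, select $B/4$ BSs with the smallest ones, and let $\gamma^*$ be the largest selected exponent. In any partition at least $B/4$ pairs avoid the selected BSs, so $\sigma\ge B\gamma^*/4$. By the pigeonhole principle, some set $A$ of $t=m^2$ selected BSs has exponents within $\gamma^*/m$ of one another. Any pair inside $A$ satisfies the condition of the lemma, because $\gamma^*(1+B/8)<B\gamma^*/4$.

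Reveal the partners of the elements of $A$ one at a time. The fraction of partitions with no pair inside $A$ is
$$\prod_{\ell=0}^{t-1}\Big(1-\frac{t-1-\ell}{B-1-2\ell}\Big)\le e^{-t(t-1)/(2B)} .$$
The limiting ratio is therefore at most $16/m+e^{-(m^2-1)/(8m)}$, which is below $\varepsilon$ for large $m$. ∎

## VII. Discussion and conclusions

Our results do not contradict the theorem of [1], which concerns the exponential model. They show that EA is essential to it. Under CTA alone, the tuned policy has a worst-case hit-rate ratio of order exactly $1/B$. For general monotone gains with state-independent insertion, no choice of exponents restores a constant ratio.

Our networks have irregular coverage and user-dependent popularities, and the constant 2560 is large. They are compatible with the good accuracy observed on the topologies of [2]. It remains open whether disk-shaped cells with a common popularity law admit a constant guarantee. For real LRU lists we proved only the $O(1/B)$ example, with $C\to\infty$ before $q\to0$. The matching guarantee is proved under CTA.

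## References

[1] G. Neglia, E. Leonardi, G. I. Ricardo, and T. Spyropoulos, "A Swiss army knife for caching in small cell networks," arXiv:1912.10149. Journal version in *IEEE/ACM Trans. Netw.*, vol. 29, no. 6, 2021.

[2] E. Leonardi and G. Neglia, "Implicit coordination of caches in small cell networks under unknown popularity profiles," *IEEE J. Sel. Areas Commun.*, vol. 36, no. 6, 2018.

[3] K. Shanmugam, N. Golrezaei, A. Dimakis, A. Molisch, and G. Caire, "FemtoCaching: Wireless content delivery through distributed caching helpers," *IEEE Trans. Inf. Theory*, vol. 59, no. 12, 2013.

[4] G. I. Ricardo, A. Tuholukova, G. Neglia, and T. Spyropoulos, "Caching policies for delay minimization in small cell networks with coordinated multi-point joint transmissions," *IEEE/ACM Trans. Netw.*, 2021.

[5] R. Fagin, "Asymptotic miss ratios over independent references," *J. Comput. Syst. Sci.*, vol. 14, no. 2, 1977.

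[6] H. Che, Y. Tung, and Z. Wang, "Hierarchical Web caching systems: Modeling, design and experimental results," *IEEE J. Sel. Areas Commun.*, vol. 20, no. 7, 2002.

[7] B. Jiang, P. Nain, and D. Towsley, "On the convergence of the TTL approximation for an LRU cache under independent stationary request processes," arXiv:1707.06204.

[8] L. E. Blume, "The statistical mechanics of strategic interaction," *Games Econ. Behav.*, vol. 5, no. 3, 1993.

[9] C. Alós-Ferrer and N. Netzer, "The logit-response dynamics," *Games Econ. Behav.*, vol. 68, no. 2, 2010.

[10] J. R. Marden and J. S. Shamma, "Revisiting log-linear learning: Asynchrony, completeness and payoff-based implementation," *Games Econ. Behav.*, vol. 75, no. 2, 2012.

[11] P. Penna, "The price of anarchy and stability in general noisy best-response dynamics," arXiv:1512.04017.

## Appendix A: Proof of Lemma IV.2

Apply (2) with $\lambda=\gamma_b$. If $T_b/L$ stayed above $1+\epsilon$ along a sequence $q\to0$, the fillers would overflow cache $b$. If it stayed below $1-\epsilon$, they would occupy a vanishing fraction of it. Hence $T_b\le(1+o(1))L$ for all $b$. Moreover, $T_b/L\to1$ wherever special contents occupy at most half of the cache, in particular at keepers and targets.

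The eviction rate decreases in both $\Delta$ and $T_b$. At any BS it is therefore at least $q^{d+o(1)}$ when $\Delta\le d$. At a keeper or target it is at most $q^{d+o(1)}$ when $\Delta\ge d$. Fix a special content and balance the stationary flows.

- **Keepers.** An absent copy is inserted at rate at least $2q$, and a present copy has marginal gain at least 2. Each keeper thus holds the content with probability $1-o(1)$.
- **Helpers.** The insertion flow is $O(q)$, and the marginal gain is at most $3/4$ while a keeper holds the content. The two hold it together with probability at most $q^{1/4+o(1)}$. So each helper holds it with probability $o(1)$.
- **Target.** Let $\mathcal A$ be the set of configurations in which $S$ and some keeper hold the content and no $H_{0,j}$ does. In $\mathcal A$, no user of any $H_{0,j}$ misses, the target has marginal gain at least 19, and a lone keeper has marginal gain at least 48. The flow out of $\mathcal A$ is thus at most $q^{19+o(1)}$. From a configuration with a keeper, no helper and no target, user $P_S$ leads into $\mathcal A$ at rate $q^{18}$. Such configurations have probability $o(1)$, so $S$ holds the content with probability $1-o(1)$.
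- **Relays.** The insertion flow is $O(q^{10})$, and the marginal gain is at most $10-\eta$ while $S$ holds the content. So each relay holds it with probability $o(1)$.

This identifies the limit. It also gives $T_b/L\to1$ at the remaining BSs.

Starting from any configuration, add the keepers, remove the helpers, add the target, and remove the relays, in that order. Each change increases $\phi_f$, since $2>1$, $3/4<1$, $19>18$ and $10-\eta<10$. So the limit configuration maximizes $\phi_f$. A filler attains its maximum $\phi_f=0$ both when it is absent and when it is held only at its own BS.

Every allocation has gain at most $\sum_f\max\phi_f+C\sum_b\gamma_b$. The limit attains this bound. So does the allocation that uses the limit configurations and completes each cache with its fillers. Hence $\bar G\to\mathrm{OPT}$. ∎

## Appendix B: Proofs of Lemmas IV.3 and IV.4

Below, $\kappa$ denotes constants that depend only on $k$.

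**Proof of Lemma IV.3.** In the timer model, use (2). If $T_b\ge T^+$, the fillers overflow the cache for small $q$. If $T_b<T^-$, they occupy a vanishing fraction of it, and by hypothesis the special contents cannot fill the rest. Both cases contradict (1).

Now consider the list model.

*Part 1.* At least $(D-1)C$ fillers of $b$ are always absent, so insertions at $b$ have intensity at least $(D-1)C\gamma_bq^{\gamma_b}$. An insertion while $b$ is late evicts a copy of age at least $T^+$. We bound the rate of such evictions from above.

Special copies are evicted at the rate at which they are inserted, which is at most $\kappa Cq^{\gamma_b}$. Each such eviction of a filler corresponds to a distinct request for it that is followed by a gap of at least $T^+$. Therefore
$$(D-1)C\gamma_bq^{\gamma_b}\Pr(b\text{ is late})\le\kappa Cq^{\gamma_b}+DC\gamma_be^{-\gamma_bT^+}.$$
It follows that $\Pr(b\text{ is late})\le\kappa/(D-1)+2q^{\theta\gamma_b}$.

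*Part 2.* Fix $D$ and a small $q$. Suppose that $b$ holds at least $C/4$ fillers at an integer time $t$, and consider the interval $[t,t+T^-+1]$. With conditional probability tending to 1 as $C\to\infty$, both of the following hold:

- at least $(C/8)e^{-\gamma_b(T^-+1)}$ of those fillers receive no request in the interval;
- at most $\kappa DCq^{\gamma_b}(T^-+1)$ requests in the interval are marked for $b$.

For small $q$ the first number exceeds the second, so an unrequested filler survives the interval. Its age is at least $T^-$ during the last time unit, and every copy evicted then is at least as old. Thus $b$ is safe on $[t+T^-,t+T^-+1]$.

By stationarity, let the given interval be $[0,W]$. The number of integers $t\in[-T^-,W]$ does not depend on $C$. By a union bound, it suffices that $b$ holds at least $C/4$ fillers at all these times.

This is always true for keepers and targets. In the other case, Markov's inequality shows that $b$ holds at most $C/2$ special copies at time $-T^-$, except with negligible probability. The number of special requests marked for $b$ in $[-T^-,W]$ is Poisson, with mean $O(Cq^{\gamma_b-w})$. For small $q$ it is below $C/4$ with probability tending to 1 as $C\to\infty$. ∎

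**Proof of Lemma IV.4.** Partition $\Pi_f$ into events $\Pi_{f,a}$ according to the list $a$ of check times. Let $p_a=\Pr(\Pi_{f,a})$ and $p=\sum_ap_a$. The number $n$ of lists does not depend on $C$.

Let $\mathcal E_a$ be the event that $\mathcal S$ occurs and no BS is late at the times in $a$. By Lemma IV.3, $\Pr(\mathcal E_a)\ge1-\epsilon$ for all $a$, with $\epsilon$ negligible.

Let $Y$ count the contents of the class that satisfy $\Sigma_f$, and let $Y_a$ count those that satisfy $\Sigma_f\cap\Pi_{f,a}$. Given the history up to time 0, $Y_a$ is binomial with parameters $Y$ and $p_a$. Hence $\mathbb E|Y_a-p_aY|\le\sqrt N$. The expected number of evictions of the class at $b$ in $(0,W]$ is therefore at least
$$\sum_a\mathbb E[Y_a\mathbf 1_{\mathcal E_a}]\ \ge\ p\,(\mathbb EY-\epsilon N)-n\sqrt N .$$
This step needs no independence between $\mathcal E_a$ and the patterns.

By stationarity, the same expectation equals the expected number of insertions, which is at most $\kappa Nq^{\gamma_b}W$. Thus
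$$\frac{\mathbb EY}{N}\le\epsilon+q^{\gamma_b-w-r+o(1)}+\frac{n}{p\sqrt N}.$$
The right side is negligible in the list model. In the timer model every $\mathcal E_a$ is certain for small $q$, and only the middle term is needed. ∎

## Appendix C: Proofs of Lemmas V.2 and V.3

Write $q_b=q^{\gamma_b}$ and $T=\max_bT_b=O(L)$.

**Proof of Lemma V.2.** Let $\mathbf x$ be a configuration of $f$ with positive limiting probability. For each BS $c$ that holds a copy in $\mathbf x$, let $E_c$ be the set of users who find $f$ only at $c$, and let $\Delta_c$ be their total rate. These sets are disjoint. We show that $\Delta_b\ge\mu_b$ for every holder $b$.

Configuration changes have mean rate $O(\max_cq_c)=o(1/T)$. So, with probability bounded away from 0, the configuration equals $\mathbf x$ throughout $[-2T,0]$. Every copy must be refreshed in that period, so $\Delta_c>0$ for every holder $c$. After discarding an event of probability $o(1)$, each copy also has age at most $T_c/3$ at time 0.

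Independently of this, the following holds on $(0,T_b]$ with probability $(1-o(1))e^{-\Delta_bT_b}$:

- $E_b$ is silent;
- every other $E_c$ leaves no gap of length $T_c/3$;
- no request for $f$ is marked.

The configuration then remains $\mathbf x$ until $b$ evicts $f$, which happens by time $T_b$. The expected number of evictions of $f$ at $b$ in this interval is $O(q_bT_b)$. Hence $e^{-\Delta_bT_b}=O(q_bT_b)$, which gives $\Delta_b\ge\mu_b$.

It follows that $G_f(\mathbf x)\ge\sum_b\mu_bx_b$. Average over the limiting law, sum over $f$, and use (1). ∎

**Proof of Lemma V.3.** Consider only users with $\lambda_{f,u}>0$. Call a user *rarely served* if its limiting hit probability for $f$ is below $1/(4B)$. The other users have total rate at most $4Bh_f$.

Start with the set $\mathcal Z$ of rarely served users. Whenever some BS $b$ has users in $\mathcal Z$ and their total rate is at most $\mu_b+4h_f$, delete them from $\mathcal Z$. Each BS is used at most once, so the deleted rate is at most $\mu+4Bh_f$. It suffices to show that $\mathcal Z$ ends up empty.

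Suppose it does not, and let $\mathcal B$ be the set of BSs reached by the remaining users. Let $\Lambda_b$ be the total rate of requests for $f$ from all users of $b$. Along a subsequence, the same $b$ maximizes $q_b\Lambda_b$ over $\mathcal B$. Its users in $\mathcal Z$ have total rate above $\mu_b+4h_f$.

By Markov's inequality, configurations with $G_f(\mathbf x)\le2h_f$ have limiting probability at least $1/2$. In each of them, the users of $b$ who miss have total rate at least $\Lambda_b-2h_f\ge\Lambda_b/2$. Those among them who lie in $\mathcal Z$ form a set $E$ of rate $\rho>\mu_b$. Insertions at $b$ alone from such configurations thus occur at rate at least $(1/4-o(1))q_b\Lambda_b$.

After such an insertion, every request from $E$ refreshes the copy, at least until some request is marked for a BS in $\mathcal B$. Such marked requests have rate at most $Bq_b\Lambda_b$. Since $\rho>\mu_b$, the probability that $E$ leaves a gap of length $T_b$ within time $O(1/q_b)$ is $O(e^{-\rho T_b}/q_b)=o(1)$.

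For each fixed $y>0$, the sojourn therefore exceeds $y/(Bq_b\Lambda_b)$ with probability at least $e^{-y}-o(1)$. By Fatou's lemma, its mean is at least $(1-o(1))/(Bq_b\Lambda_b)$. By Little's law, $b$ holds $f$ with limiting probability at least $1/(4B)$. This is impossible, because $b$ has a rarely served user. ∎

## Appendix D: Proof of Lemma VI.1

Let $T=\max_bT_b=O(L)$. Say that the content is *served* when every group holds it. A *birth* is a time at which it becomes served after being unserved for at least $T$.

No copy is refreshed while the content is unserved. At a birth, every group has therefore received a marked request within the last $T$ time units. For small $q$ there is at most one birth in $[0,1]$. Let $n$ be the number of requests in $[-T,1]$. By a union bound and the independence of the marks, the rate of births is at most
$$\mathbb E[n^B]\prod_{\text{groups }A}\ \sum_{b\in A}q^{\gamma_b}=q^{\sigma+o(1)} .$$

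A *collapse* is a request, at a time $t$, such that:

- the content is served, exactly one of $i,j$ holds it, and the request is marked for the other;
- no request arrives between $t+\min(T_i,T_j)$ and $t+\max(T_i,T_j)$;
- no marked request arrives in $(t,t+3T]$.

This request refreshes one copy of the pair and inserts the other. Neither is refreshed while both are present, and no request arrives between their expiries. The content is thus unserved on $(t+T,t+3T]$. Consequently there is a birth between any two collapses.

Let $\pi$ be the probability that the content is served with exactly one copy in $\{i,j\}$. Collapses occur at rate at least
$$\pi\,q^{\max(\gamma_i,\gamma_j)+\Lambda|\gamma_i-\gamma_j|+o(1)} .$$
Comparing this with the rate of births gives $\pi\to0$.

Finally, both $i$ and $j$ can hold the content only if one of them inserted it within the last $T$ time units. This has probability $o(1)$. The content is therefore served with probability $o(1)$. ∎
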